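\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\Dst}{\Delta_{\mathrm{st}}}
\newcommand{\Gu}{\overline{G}}
\newcommand{\Gl}{\underline{G}}

\begin{document}
\title{Scanning and Filtering of Noisy Gaussian Fields:\\
the Excess Loss and the Suboptimality\\ of the Raster Scan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian random field is observed in white Gaussian noise, in an order chosen
by the observer, and each clean value is estimated when its site is visited.
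Cohen, Weissman and Merhav proved that at signal-to-noise ratio $s$ the mean
square errors of two scans differ by at most $\ln(1+s)-s/(1+s)$ times the noise
variance. We reduce this bound by a factor of at least $4$ for every $s$. The new
bound is asymptotically exact as $s\to\infty$, correction term included. As
$s\to0$, it gains a factor of $10$ and is within a factor of $5/4$ of the best
possible.

For stationary fields we give a bound which is asymptotically exact at both ends,
and within a factor of $1.22$ of the best possible for every $s$. We also answer
two questions left open by those authors. The raster scan is asymptotically the
\emph{worst} scan for every stationary Gaussian field, and it is optimal only when
the spectral density is constant. For ideal band-limited fields with an integer
oversampling factor, we find an optimal scan and its exact loss. Its optimality
follows from a new spectral lower bound on the loss of any scan.
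\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a random image is read through additive noise, one site at a time,
and that each clean value must be estimated as soon as its noisy version is seen.
The observer chooses the order of the sites, possibly adapting it to the data. One
would like to know how small the cumulative error can be made, and how much a poor
order can cost. These questions arise whenever a recursive filter is run over an
image or a video, where the customary order is the row-by-row, or raster, scan.

In \cite{MW}, Merhav and Weissman studied the corresponding prediction problem
without noise, and showed that the raster scan is optimal for stationary Gaussian
fields. In \cite{CMW}, Cohen, Merhav and Weissman bounded the excess prediction
loss of an arbitrary scan by approximating the loss with an affine function of
the entropy. The filtering problem was introduced by Cohen, Weissman and Merhav in
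\cite{CWM}. For a Gaussian field of constant variance $\sigma_X^2$ in white
Gaussian noise of variance $\sigma_N^2$, they used Duncan's theorem \cite{Duncan}
to prove \cite[Theorem 3]{CWM} that the mean square errors per site of any two
scans, each with its optimal filter, differ by at most $\sigma_N^2f(s)$, where
\begin{equation}\label{eq:f}
f(s)=\ln(1+s)-\frac{s}{1+s},\qquad s=\frac{\sigma_X^2}{\sigma_N^2}.
\end{equation}
They noted that they had no example of an optimal scanner-filter pair, and they
concluded by asking whether the raster scan is optimal for filtering Gaussian
fields.

Relations between information and causal estimation have since been developed for
finite lookahead \cite{VWCS}, for discrete-time control and filtering \cite{WLHV},
and for Poisson-sampled discrete channels \cite{GW}. These works concern
observations taken in their natural time order. We know of no earlier improvement
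of \eqref{eq:f}, and of no answer to the two questions.

In this paper, we study the largest possible excess loss, $\Delta(s)$, measured in
units of $\sigma_N^2$. Under the hypotheses of \cite[Theorem 3]{CWM}, we prove a
bound which implies
\[
\Delta(s)\le\min\{f(s)/4,\ s^2/20\}\qquad\text{for all }s>0.
\]
We also show that $\Delta(s)\ge s^2/25$ for small $s$, and that, with
$T=\ln(1+s)$,
\[
\Delta(s)=1-\frac{1+\ln T}{T}+O\Big(\frac{\ln^2T}{T^2}\Big),\qquad s\to\infty.
\]
For comparison, $f(s)\sim s^2/2$ at zero and $f(s)\sim T$ at infinity. For
stationary fields, we determine the largest excess loss to within a factor of
$1.22$ at every signal-to-noise ratio (SNR), and asymptotically at both ends. At
low SNR it is about $0.0192s^2$, some $26$ times smaller than \eqref{eq:f}.

Our proofs work in discrete time, with the logarithms of the innovation variances.
Majorization of such logarithms is a familiar tool in the design of decision
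feedback equalizers; see, e.g., \cite{SD}. There, one optimizes over linear
precoders. Here only permutations are available, and the work lies in finding the
additional constraints that this imposes.

Section~\ref{sec:form} fixes the notation and reduces the problem to
data-independent scans. Section~\ref{sec:general} treats general Gaussian arrays,
with the lower bound on the loss in Section~\ref{sec:lower} and the excess loss in
Section~\ref{sec:excess}. Section~\ref{sec:stat} treats stationary fields.
Section~\ref{sec:raster} settles the question on the raster scan,
Section~\ref{sec:band} gives optimal scans, and Section~\ref{sec:statexcess} bounds
the excess loss. Section~\ref{sec:conc} lists what remains open. The longer
calculations are in the appendixes.

\section{Problem Formulation}\label{sec:form}
Let $B\subset\Z^2$ be finite, and let $X_B$ be a zero-mean Gaussian vector with
covariance matrix $K$. The observations are $Y_i=X_i+N_i$, where the $N_i$ are
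independent standard normal variables, independent of $X_B$. Thus $\sigma_N^2=1$;
for another noise level, all losses below are multiplied by $\sigma_N^2$. We write
$V_n=\{0,\dots,n-1\}^2$ and, throughout,
\[
T=\ln(1+s),\qquad \chi(x)=e^{-x}-1+x .
\]

A \emph{scan} $\Psi$ visits every site of $B$ once. The site $\Psi_t$ may depend on
$Y_{\Psi_1},\dots,Y_{\Psi_{t-1}}$ and on a random variable $R$ independent of
$(X,N)$. Its loss, with the optimal filter, is
\[
\ell(\Psi)=\frac1{|B|}\sum_{t=1}^{|B|}
E\big(X_{\Psi_t}-E[X_{\Psi_t}\mid R,Y_{\Psi_1},\dots,Y_{\Psi_t}]\big)^2 .
\]
The \emph{worst-case excess loss} is
\begin{equation}\label{eq:Delta}
\Delta(s)=\sup|\ell(\Psi^1)-\ell(\Psi^2)|,
\end{equation}
where the supremum is over all $n$, all Gaussian fields on $V_n$ with
$\Var(X_i)=s$ at every site, and all pairs of scans. In this notation,
\cite[Theorem 3]{CWM} states that $\Delta(s)\le f(s)$.

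An \emph{order} is a deterministic, data-independent scan. For an order $\pi$ and
a set $A\subseteq B$, define
\[
u_i=u_i^\pi=\ln\Var(Y_i\mid Y_j,\ j\text{ precedes }i\text{ in }\pi),
\qquad J(A)=\ln\det(I+K_A),
\]
where $K_A$ is the principal submatrix indexed by $A$. The next proposition
collects standard consequences of Gaussian conditioning.

\begin{proposition}\label{prop:basic}
For every order $\pi$, we have $0\le u_i\le\ln(1+K_{ii})$ and
\begin{gather}
\ell(\pi)=\frac1{|B|}\sum_{i\in B}(1-e^{-u_i}),\label{eq:loss}\\
\sum_{i\in A}u_i\le J(A)\qquad\text{for all }A\subseteq B.\label{eq:subset}
\end{gather}
Equality holds in \eqref{eq:subset} if $A$ is an initial segment of $\pi$, in
particular if $A=B$. The loss of any scan is a convex combination of losses of
orders.
\end{proposition}

\begin{proof}
Let $p\in[0,K_{ii}]$ be the variance of $X_i$ given the preceding observations.
Then $e^{u_i}=1+p$, and the error after $Y_i$ is seen is $p/(1+p)$. This gives
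\eqref{eq:loss}. If we condition only on the preceding sites that lie in $A$, each
$u_i$, $i\in A$, can only increase, and the resulting numbers sum to $J(A)$ by the
Cholesky factorization. For an initial segment the conditioning is unchanged.

For a general scan, the event $\{\Psi_1=i_1,\dots,\Psi_t=i_t\}$ is determined by
$(R,Y_{i_1},\dots,Y_{i_{t-1}})$. The residual
$X_{i_t}-E[X_{i_t}\mid Y_{i_1},\dots,Y_{i_t}]$ is independent of
$(R,Y_{i_1},\dots,Y_{i_t})$. Hence, on this event, the optimal filter and its
conditional error are those of the fixed sequence $i_1,\dots,i_t$. Summing over
$t$ gives $\ell(\Psi)=\sum_\pi P(\Psi=\pi)\ell(\pi)$.
\end{proof}

It therefore suffices to prove our bounds for orders. Also, by \eqref{eq:loss} and
Jensen's inequality, every scan satisfies
\begin{equation}\label{eq:jensen}
\ell(\Psi)\le1-e^{-\bar u},\qquad\bar u=J(B)/|B|.
\end{equation}
The scan-invariant number $\bar u$ is twice the mutual information per site.

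\section{Filtering of Gaussian Data Arrays}\label{sec:general}
Throughout this section $K_{ii}=s$ for all $i$, and no stationarity is assumed. We
write $d=|B|$, and denote the eigenvalues of $K$ by $\lambda_1,\dots,\lambda_d$.

\subsection{A Spectral Lower Bound on the Filtering Loss}\label{sec:lower}
For $\lambda\ge0$, define the increasing concave function
\begin{equation}\label{eq:Phi}
\Phi_s(\lambda)=\sum_{k=1}^\infty
\Big(\frac{s}{1+ks}-\frac{s}{1+ks+\lambda}\Big).
\end{equation}

\begin{theorem}\label{th:lower}
Every scan satisfies $\ell(\Psi)\ge\frac1d\sum_{j=1}^d\Phi_s(\lambda_j)$.
\end{theorem}

\begin{proof}
Fix an order and number the sites accordingly. Let $a_1,\dots,a_d$ be the columns
of $K^{1/2}$, so that $\|a_t\|^2=s$. Put
\[
W_t=\sum_{i\le t}a_ia_i^\top,\qquad
p_t(z)=a_t^\top(zI+W_{t-1})^{-1}a_t,\quad z>0.
\]
We may represent $X_t$ as $a_t^\top Z$ with $Z$ a standard normal vector. The
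covariance of $Z$ given $Y_1,\dots,Y_{t-1}$ is $(I+W_{t-1})^{-1}$, so the error at
step $t$ is $p_t(1)/(1+p_t(1))$.

Since $1+p_t(z)=\det(zI+W_t)/\det(zI+W_{t-1})$ and $W_d=K$, we have
$\sum_t\ln(1+p_t(z))=\sum_j\ln(1+\lambda_j/z)$. Differentiation gives
\begin{equation}\label{eq:invariant}
\sum_t\frac{-p_t'(z)}{1+p_t(z)}=\sum_j\Big(\frac1z-\frac1{z+\lambda_j}\Big).
\end{equation}

Fix $t$. By the spectral theorem, $p_t(z)=sE[1/(z+\xi)]$ for a random variable
$\xi\ge0$ supported on the eigenvalues of $W_{t-1}$. Hence
\begin{align*}
p_t(z)-p_t(z+s)
&=s^2E\Big[\frac1{(z+s+\xi)^2}\Big(1+\frac s{z+\xi}\Big)\Big]\\
&\ge-s\,p_t'(z+s)\,\big(1+p_t(z)\big),
\end{align*}
because two decreasing functions of $\xi$ have non-negative covariance. Dividing
by $(1+p_t(z))(1+p_t(z+s))$, we obtain
\[
\frac1{1+p_t(z+s)}-\frac1{1+p_t(z)}\ge\frac{-s\,p_t'(z+s)}{1+p_t(z+s)} .
\]
Sum this over $z=1,1+s,1+2s,\dots$. The left side telescopes to
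$p_t(1)/(1+p_t(1))$. Summing over $t$ and applying \eqref{eq:invariant} at each
point $1+ks$, $k\ge1$, completes the proof.
\end{proof}

\begin{remark}
Two lower bounds in \cite{CWM} are expressed through $\bar u$. The first,
\cite[Theorem 2]{CWM}, gives no positive bound on the Gaussian channel, since the
concave envelope in it is infinite at every positive loss. The second is
$\ell(\Psi)\ge\bar u-f(s)$, from the proof of \cite[Theorem 3]{CWM}.
Theorem~\ref{th:lower} is strictly stronger unless $K=sI$. Indeed,
$\sum_{k\ge1}2s(1+ks+\lambda)^{-3}<(1+\lambda)^{-2}$, so
$\ln(1+\lambda)-\Phi_s(\lambda)$ is strictly concave. Its value at the mean
eigenvalue $s$ is $f(s)$.
\end{remark}

\begin{remark}
Let $\mmse(z)=\frac1d\sum_jz\lambda_j/(z+\lambda_j)$ be the noncausal error at
noise variance $z$. Guo, Shamai and Verd\'u \cite{GSV} showed that in continuous
time the causal error is an average of noncausal errors, which in this
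parametrization reads $\int_1^\infty z^{-2}\mmse(z)\,dz$. Theorem~\ref{th:lower}
says that in discrete time the loss of every scan is at least the right-endpoint
Riemann sum of this integral, with mesh $s$.
\end{remark}

\subsection{Bounds on the Worst-Case Excess Loss}\label{sec:excess}
Define
\begin{equation}\label{eq:C}
c=\frac{s}{(1+s)\ln(1+s)},\qquad C(s)=1-c+c\ln c .
\end{equation}
We can now state our improvement of \cite[Theorem 3]{CWM}.

\begin{theorem}\label{th:main}
For every $s>0$,
\begin{equation}\label{eq:main}
\Delta(s)\le\min\Big\{C(s),\ \frac{s^2}{20}\Big\},
\qquad\text{and}\qquad
C(s)\le\min\Big\{\frac{f(s)}4,\ \frac s{1+s}\Big\}.
\end{equation}
As $s\to\infty$, both $\Delta(s)$ and $C(s)$ are equal to
\begin{equation}\label{eq:high}
1-\frac{1+\ln T}T+O\Big(\frac{\ln^2T}{T^2}\Big).
\end{equation}
At low SNR,
\begin{equation}\label{eq:low}
\liminf_{s\to0}\frac{\Delta(s)}{s^2}\ge\frac{\ln(3/2)}{10}>\frac1{25}.
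\end{equation}
\end{theorem}

The quantity $s/(1+s)$ is the symbol-by-symbol bound, which \cite{CWM} uses in
place of $f(s)$ at high SNR. The bound $C(s)$ comes from an affine approximation
of the kind used in \cite{CMW}, applied to \eqref{eq:loss}. It uses only the total
$\sum_iu_i$, and it behaves like $s^2/8$ at low SNR. The bound $s^2/20$ uses the
subset constraints \eqref{eq:subset} for the two orders jointly. It needs the
following inequality, proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
Let $h_\lambda(x)=\frac7{1+x}-\frac3{1+\lambda-x}-2$. Then
$\int_0^\lambda h_\lambda(x)^2\,dx\le4\lambda$ for all $\lambda\ge0$.
\end{lemma}

\begin{proof}[Proof (Theorem \ref{th:main})]
\emph{The bound $C(s)$.} On $[0,T]$, the concave function $1-e^{-u}$ lies above its
chord $cu$. By \eqref{eq:loss} and \eqref{eq:jensen}, the loss of every scan
therefore lies in $[c\bar u,\,1-e^{-\bar u}]$. Thus
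\[
\Delta(s)\le\max_{0\le u\le T}(1-e^{-u}-cu)=C(s),
\]
the maximum being attained at $u=-\ln c$. Clearly $C(s)\le1-e^{-T}=s/(1+s)$. Next,
$f(s)=\chi(T)$, and $\chi(u)/u^2=\int_0^1(1-t)e^{-tu}dt$ is decreasing. Hence
\[
1-e^{-u}-cu=\frac uT\chi(T)-\chi(u)
\le\Big(\frac uT-\frac{u^2}{T^2}\Big)\chi(T)\le\frac{f(s)}4 .
\]

\emph{The bound $s^2/20$.} Write $K=UDU^\top$, with $U$ orthogonal and
$D=\operatorname{diag}(\lambda_j)$, and put $k_{ij}=\lambda_jU_{ij}^2$. Then
$\sum_jk_{ij}=s$ and $\sum_ik_{ij}=\lambda_j$. Let $P_A$ be the coordinate
projection onto $A$. Hadamard's determinant inequality gives
\begin{equation}\label{eq:hadamard}
J(A)=\ln\det\big(I+D^{1/2}U^\top P_AUD^{1/2}\big)
\le\sum_j\ln\Big(1+\sum_{i\in A}k_{ij}\Big),
\end{equation}
with equality for $A=B$.

Take two orders $\pi,\pi'$, with logarithmic innovation variances $u_i,u_i'$. Put
\[
\alpha_i=7u_i-3u_i'-2s,
\]
and number the sites so that $\alpha_1\ge\dots\ge\alpha_d$. For each $j$, divide
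$[0,\lambda_j]$ from left to right into intervals $I_{1j},\dots,I_{dj}$ of lengths
$k_{1j},\dots,k_{dj}$. By \eqref{eq:subset} and \eqref{eq:hadamard}, for every $r$,
\[
\sum_{i\le r}u_i\le\sum_{i\le r}\sum_j\int_{I_{ij}}\frac{dx}{1+x},
\qquad
\sum_{i>r}u_i'\le\sum_{i>r}\sum_j\int_{I_{ij}}\frac{dx}{1+\lambda_j-x}.
\]
When taken over all sites, each of these four sums equals $J(B)$. Consequently,
the numbers $\beta_i=\sum_j\int_{I_{ij}}h_{\lambda_j}(x)\,dx$ satisfy
$\sum_{i\le r}\alpha_i\le\sum_{i\le r}\beta_i$, with equality at $r=d$.

As the $\alpha_i$ are non-increasing, summation by parts gives
$\sum_i\alpha_i^2\le\sum_i\alpha_i\beta_i$. Two applications of the
Cauchy--Schwarz inequality, followed by Lemma~\ref{lem:scalar}, yield
\begin{equation}\label{eq:alpha}
\sum_i\alpha_i^2\le\sum_i\beta_i^2
\le s\sum_j\int_0^{\lambda_j}h_{\lambda_j}(x)^2dx\le4s\tr K=4s^2d .
\end{equation}

To pass to the losses, let $\phi(x)=e^{-s/2}\chi(x)$ for $x\ge-s/2$. Then
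$\phi(0)=\phi'(0)=0$ and $0\le\phi''\le1$. We claim that
\begin{equation}\label{eq:phi}
\phi(x)-\phi(y)\le(7x-3y)^2/80 .
\end{equation}
If $xy\le0$, the left side is at most $x^2/2$, while $(7x-3y)^2\ge49x^2$. If $xy>0$
and $|x|\le|y|$, the left side is not positive. If $xy>0$ and $|x|>|y|$, it is at
most $(x^2-y^2)/2$, and
\[
(7x-3y)^2-40(x^2-y^2)=(3x-7y)^2\ge0 .
\]
This proves \eqref{eq:phi}. Since $\sum_iu_i=\sum_iu_i'$, we conclude from
\eqref{eq:loss} and \eqref{eq:alpha} that
\[
\ell(\pi')-\ell(\pi)
=\frac1d\sum_i\big[\phi(u_i-\tfrac s2)-\phi(u_i'-\tfrac s2)\big]
\le\frac1{80d}\sum_i\alpha_i^2\le\frac{s^2}{20}.
\]

\emph{Tightness.} Since $c=(1-e^{-T})/T$, we have
$C(s)=1-(1+\ln T)/T+O(e^{-T})$. The fields which give the lower bounds in
\eqref{eq:high} and \eqref{eq:low} are constructed in Appendix~\ref{app:examples}.
\end{proof}

\section{Filtering of Stationary Gaussian Fields}\label{sec:stat}
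Let $X$ now be a zero-mean stationary Gaussian field on $\Z^2$ of variance $s$. Let
$\mu$ be the uniform probability measure on the frequency torus, and let $S$ be the
density, with respect to $\mu$, of the absolutely continuous part of the spectral
measure. A singular part is allowed, so $\int S\,d\mu\le s$. Writing $\ell_n$ for
the loss on $V_n$, define
\[
\tilde U=\lim_{n\to\infty}\min_\Psi\ell_n(\Psi),\qquad
\calI(\theta)=\int\ln(1+\theta S)\,d\mu .
\]
The limit exists by subadditivity \cite[Proposition 1]{CWM}.

We use the theorem of Helson and Lowdenslager \cite[Theorem 1]{HL}: if the
absolutely continuous part of the spectrum of a stationary field has density $g$,
then the error of the best linear prediction of a site from its lexicographic past
in $\Z^2$ is $\exp\int\ln g\,d\mu$.

Apply this to $Y$. The error of prediction from the part of the past within
distance $\rho$ decreases to $e^{\calI(1)}$ as $\rho\to\infty$. So, in the raster
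scan of $V_n$, every $u_i$ is at least $\calI(1)$, and for each $\epsilon>0$ all but
$O(n)$ of them are at most $\calI(1)+\epsilon$. As $u_i\le T$,
\begin{equation}\label{eq:rasterflat}
\frac1{n^2}\sum_{i\in V_n}\big|u_i^{\mathrm{raster}}-\calI(1)\big|\to0 .
\end{equation}
The same argument, applied to $\sqrt\theta X$, gives Szeg\H{o}'s limit
\begin{equation}\label{eq:szego}
n^{-2}\ln\det(I+\theta K_{V_n})\to\calI(\theta).
\end{equation}

\subsection{The Raster Scan}\label{sec:raster}
The following theorem answers the closing question of \cite{CWM} in the negative.

\begin{theorem}\label{th:raster}
For every stationary Gaussian field,
\begin{equation}\label{eq:worst}
\lim_{n\to\infty}\ell_n(\mathrm{raster})
=\lim_{n\to\infty}\max_\Psi\ell_n(\Psi)=1-e^{-\calI(1)} .
\end{equation}
This value equals $\tilde U$ if and only if $S$ is constant almost everywhere.
\end{theorem}

\begin{proof}
Equation \eqref{eq:worst} follows from \eqref{eq:loss}, \eqref{eq:jensen} and
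\eqref{eq:rasterflat}. If $S=\lambda$ almost everywhere, then
$K_{V_n}\succeq\lambda I$. Hence $u_i\ge\ln(1+\lambda)=\calI(1)$ in every order, and
$\tilde U=1-e^{-\calI(1)}$.

Suppose that $S$ is not constant. Then it has a non-zero Fourier coefficient at
some $j\ne0$. Choose $q\ge2$ with $j\notin q\Z^2$, and put
\[
\bar S(\omega)=q^{-2}\sum_{k\in V_q}S(\omega+2\pi k/q).
\]
The $j$th Fourier coefficient of $\bar S$ vanishes, so $\bar S\ne S$ on a set of
positive measure. By strict concavity,
$v_1:=\int\ln(1+\bar S)\,d\mu>\calI(1)$.

The spectral measure of the field $\{X_{qi}\}_{i\in\Z^2}$ is the image of that of
$X$ under $\omega\mapsto q\omega$. This map takes null sets to null sets, so the
singular part remains singular, and the new density at $q\omega$ is
$\bar S(\omega)$. Now scan $V_n\cap q\Z^2$ first and the other sites afterwards,
and put $\theta=q^{-2}$. By \eqref{eq:szego} and the equality case of
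\eqref{eq:subset}, the mean of the $u_i$ tends to $v_1$ on the first part. On the
second part it tends to the number $v_2$ defined by
$\theta v_1+(1-\theta)v_2=\calI(1)$. Jensen's inequality on each part gives
\[
\tilde U\le1-\theta e^{-v_1}-(1-\theta)e^{-v_2}<1-e^{-\calI(1)} .\qedhere
\]
\end{proof}

The contrast with prediction has a simple explanation. The sum of the $u_i$ is
fixed, and the raster scan makes them nearly equal. This minimizes the convex
prediction loss $e^u-1$, and it maximizes the concave filtering loss $1-e^{-u}$.
The two-pass scan in the proof is a relative of the ``odds-then-evens'' scan, which
was applied to a binary Markov source in \cite[Example 2]{CWM}.

\subsection{Optimal Scans for Band-Limited Fields}\label{sec:band}
Let $\Lambda\subseteq\Z^2$ be a sublattice of index $m$. Let $\Lambda^\perp$ be the
group of the $m$ frequencies $\omega$ such that $\omega\cdot j\in2\pi\Z$ for all
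$j\in\Lambda$. We call $X$ \emph{ideally band-limited with respect to $\Lambda$} if
$S=ms\mathbf 1_\Omega$, where the translates of $\Omega$ by $\Lambda^\perp$
partition the torus up to null sets. Such fields exist for every $m$: take
$\Lambda=m\Z\times\Z$ and $\Omega=\{|\omega_1|<\pi/m\}$.

\begin{theorem}\label{th:band}
Every stationary Gaussian field of variance $s$ satisfies
$\tilde U\ge\int\Phi_s(S)\,d\mu$. If the field is ideally band-limited with respect
to a lattice $\Lambda$ of index $m$, then equality holds and
\begin{equation}\label{eq:band}
\tilde U=\frac1m\sum_{k=1}^m\frac s{1+ks}.
\end{equation}
This value is attained asymptotically by visiting the cosets of $\Lambda$ one after
another, in any order within each coset.
\end{theorem}

\begin{proof}
Let $e_j$ be orthonormal eigenvectors of $K_{V_n}$, with Fourier transforms
$\hat e_j$. Then $\int|\hat e_j|^2d\mu=1$, $\sum_j|\hat e_j(\omega)|^2=n^2$ and
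$\lambda_j\ge\int S|\hat e_j|^2d\mu$. Since $\Phi_s$ is increasing and concave,
$\sum_j\Phi_s(\lambda_j)\ge n^2\int\Phi_s(S)\,d\mu$. The first claim now follows
from Theorem~\ref{th:lower}. In the band-limited case the integral is
$\Phi_s(ms)/m$, which telescopes to the right side of \eqref{eq:band}.

For achievability, note that $\int S\,d\mu=s$, so there is no singular part. The
characters indexed by $\Lambda$ form an orthonormal basis of $L^2(\Omega,m\mu)$,
and so do those indexed by any coset. Hence, for each coset $\Gamma$, the variables
$X_j/\sqrt s$, $j\in\Gamma$, form an orthonormal basis of the closed linear span of
the field. Every $X_i$ thus has an expansion $\sum_{j\in\Gamma}b_jX_j$ with
$\sum_jb_j^2=1$, and
\[
\sum_{j\in\Gamma}b_jY_j=X_i+\sum_{j\in\Gamma}b_jN_j
\]
is an observation of $X_i$ in noise of unit variance.

If $i$ lies in the $k$th coset, then $Y_i$ and the $k-1$ earlier cosets supply $k$
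such observations, with independent noises. The resulting error is $s/(1+ks)$.
Truncating the expansions at a large distance from $i$ raises it by at most
$\epsilon$, uniformly in $i$ by stationarity. The truncated estimate is available
at all but $O(n)$ sites of $V_n$, and the error elsewhere is at most $1$. Let
$n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{example}[\textit{An oversampled image}]
Take $\Lambda=2\Z^2$ and $\Omega=(-\pi/2,\pi/2)^2$, so that $m=4$. At $s=100$, the
raster scan has loss $1-401^{-1/4}\approx0.777$, while the optimal four-pass scan
has loss about $0.517$. For general $m$, as $s\to\infty$, the two losses tend to $1$
and to $\frac1m\sum_{k\le m}\frac1k$. Their ratio can therefore be arbitrarily
large. At high SNR the excess loss is negligible compared with the signal variance,
as observed in \cite{CWM}, but it can make up almost all of the filtering error.
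\end{example}

\subsection{Bounds on the Excess Loss for Stationary Fields}\label{sec:statexcess}
By Theorem~\ref{th:raster}, the largest difference between the losses of two scans
of $V_n$ tends to $1-e^{-\calI(1)}-\tilde U$. Let $\Dst(s)$ be the supremum of this
quantity over all stationary Gaussian fields of variance $s$. Define the
non-increasing function
\[
w(t)=\begin{cases}\ln(1+s),&0\le t\le1,\\ s/(1+ts),&t>1.\end{cases}
\]
For real $M\ge1$ and integer $m\ge1$, put
\begin{align*}
G_s(M)&=\frac1M\int_0^Me^{-w(t)}dt-(1+Ms)^{-1/M},
&\Gu(s)&=\sup_{M\ge1}G_s(M),\\
g_s(m)&=\frac1m\sum_{k=1}^m\frac{1+(k-1)s}{1+ks}-(1+ms)^{-1/m},
&\Gl(s)&=\sup_{m\ge1}g_s(m).
\end{align*}

\begin{theorem}\label{th:stat}
For every $s>0$,
\begin{equation}\label{eq:stat}
\Gl(s)\le\Dst(s)\le\Gu(s)\le\tfrac{175}{144}\,\Gl(s)<1.22\,\Gl(s).
\end{equation}
As $s\to\infty$, all three of $\Gl$, $\Dst$ and $\Gu$ tend to $1$. As $s\to0$, all
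three are asymptotic to $\gamma s^2$, where
\begin{equation}\label{eq:gamma}
\gamma=\frac12\max_{a>0}\Big\{\frac1{1+a}-\frac{\ln^2(1+a)}{a^2}\Big\}
\approx0.0192 .
\end{equation}
Moreover, $\Gu(s)\le\gamma s^2$ for every $s$.
\end{theorem}

The proof rests on two lemmas. The first says that observing a fraction $\theta$ of
the sites gives no more information than observing all of them at a fraction
$\theta$ of the SNR. Limits of a similar spirit on nonuniform sampling were
obtained for channel capacity in \cite{CGE}.

\begin{lemma}\label{lem:fraction}
Fix $\theta\in(0,1]$. Uniformly over $A\subseteq V_n$ with
$|A|=\lceil\theta n^2\rceil$, we have $J(A)\le n^2\calI(\theta)+o(n^2)$.
\end{lemma}

\begin{proof}
Let $K=K_{V_n}$ and $H=K(I+\theta K)^{-1}$. Since $\ln\det$ is concave, it lies
below its tangent at $I+\theta K$. Therefore
\begin{align*}
J(A)&=\ln\det(I+K^{1/2}P_AK^{1/2})\\
&\le\ln\det(I+\theta K)+\sum_{i\in V_n}(\mathbf 1_A(i)-\theta)H_{ii}.
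\end{align*}
Here $H_{ii}$ is the variance of $X_i$ given $\{\sqrt\theta X_j+N_j\}_{j\in V_n}$.
Let $\eta$ be its variance given these observations on all of $\Z^2$; this does not
depend on $i$. We have $\eta\le H_{ii}\le s$. By martingale convergence and
stationarity, $H_{ii}\le\eta+\epsilon$ outside a boundary layer whose width does not
depend on $n$. Hence $\sum_i|H_{ii}-\eta|=o(n^2)$, and the last sum in the display
is $(|A|-\theta n^2)\eta+o(n^2)=o(n^2)$. Now apply \eqref{eq:szego}.
\end{proof}

The second lemma shows that a flat band is extremal for all $\theta$ at once. Its
proof is a sign-change argument of the classical type found in \cite{KN}.

\begin{lemma}\label{lem:flat}
If $\calI(1)>0$, there is a unique $M\ge1$ with $\calI(1)=\frac1M\ln(1+Ms)$. For
this $M$ and all $\theta\in(0,1]$, we have
$\calI(\theta)\le\frac1M\ln(1+\theta Ms)$.
\end{lemma}

\begin{proof}
By Jensen's inequality $\calI(1)\le T$, and $\frac1M\ln(1+Ms)$ decreases strictly
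from $T$ to $0$. This gives $M$. Define
\[
\nu(x)=\mu\{S>x\}-\tfrac1M\mathbf 1\{x<Ms\},\qquad y(x)=\frac1{1+x},\qquad x\ge0 .
\]
Then $\int\nu\,dx=\int S\,d\mu-s\le0$ and $\int\nu y\,dx=0$. Since $\mu\{S>x\}$ is
non-increasing, there is $x_0\in[0,Ms]$ such that $\nu\le0$ on $(x_0,Ms)$ and
$\nu\ge0$ outside $[x_0,Ms]$.

We have $\theta/(1+\theta x)=\kappa(y(x))$, where
$\kappa(y)=\theta y/(\theta+(1-\theta)y)$ is concave on $[0,1]$. Let $a+by$ be the
secant of $\kappa$ through $y(x_0)$ and $y(Ms)$, or the tangent if these coincide.
Then $\kappa(y)-a-by$ is non-negative between the two points and non-positive
elsewhere. In particular $a\ge\kappa(0)=0$, and $\nu\cdot(\kappa(y)-a-by)\le0$.
Thus
\[
\calI(\theta)-\frac{\ln(1+\theta Ms)}M=\int\nu\,\kappa(y)\,dx
\le a\int\nu\,dx+b\int\nu y\,dx\le0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof (Theorem \ref{th:stat})]
By Theorems \ref{th:raster} and \ref{th:band}, an ideally band-limited field of
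index $m$ has excess loss exactly $g_s(m)$. Hence $\Gl\le\Dst$.

For the upper bound we may assume $\calI(1)>0$, since otherwise all losses tend to
zero. Take an optimal order on $V_n$, and arrange its $u_i$ as a non-increasing
step function on $[0,1]$, with steps of length $n^{-2}$. By Helly's selection
theorem, a subsequence converges pointwise to a non-increasing function
$u:[0,1]\to[0,T]$. By bounded convergence, Proposition~\ref{prop:basic} and
Lemma~\ref{lem:fraction},
\[
1-\tilde U=\int_0^1e^{-u},\qquad\int_0^1u=\calI(1),\qquad
\int_0^\theta u\le\min\{\theta T,\calI(\theta)\}.
\]

Let $M$ be as in Lemma~\ref{lem:flat}, and put $v(\theta)=w(M\theta)$. The integral
$\int_0^\theta v$ equals $\theta T$ for $\theta\le1/M$, and
$\frac1M\ln(1+\theta Ms)$ for $\theta\ge1/M$. So $\int_0^\theta(v-u)\ge0$, with
equality at $\theta=1$. We finish with the usual majorization argument. By
convexity, and then integration by parts against the non-decreasing function
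$e^{-u}$,
\[
\int_0^1(e^{-v}-e^{-u})\ge-\int_0^1e^{-u}(v-u)\ge0 .
\]
Therefore $1-e^{-\calI(1)}-\tilde U\le G_s(M)$, and $\Dst\le\Gu$. The inequality
$\Gu\le\frac{175}{144}\Gl$ is proved in Appendix~\ref{app:ratio}.

We turn to the asymptotics. For a bounded random variable $\xi\ge0$, Taylor's
theorem gives
\begin{equation}\label{eq:taylor}
Ee^{-\xi}-e^{-E\xi}\le\tfrac12\Var(\xi).
\end{equation}
With $\xi=w(t)$ and $t$ uniform on $[0,M]$, the left side is $G_s(M)$. The function
$w$ is obtained from $s/(1+ts)$ by averaging over $[0,1]$, which cannot increase the
variance. The variance of $s/(1+ts)$ is $s^2$ times the expression in braces in
\eqref{eq:gamma}, evaluated at $a=Ms$. Hence $\Gu(s)\le\gamma s^2$.

Conversely, let $a$ attain the maximum in \eqref{eq:gamma}, and put
$m=\lceil a/s\rceil$. Then $g_s(m)$ is the left side of \eqref{eq:taylor} for
\[
\xi=\ln\frac{1+ks}{1+(k-1)s}=\frac s{1+ks}+O(s^2),
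\]
with $k$ uniform on $\{1,\dots,m\}$. So
$g_s(m)=\frac12\Var(\xi)+O(s^3)=\gamma s^2+O(s^3)$ as $s\to0$.

Finally, $\Gu\le1$. For fixed $m$ and $s\to\infty$, we have
$g_s(m)\to1-\frac1m\sum_{k\le m}\frac1k$, which is arbitrarily close to $1$ for
large $m$.
\end{proof}

Table~\ref{tab:values} compares the bounds numerically. At the listed SNRs, $\Gu$
and $\Gl$ differ by less than two percent, which is much closer than
\eqref{eq:stat} guarantees. Note also that $\gamma<1/25$. By \eqref{eq:low},
non-stationary fields can thus be strictly more sensitive to the scan than
stationary ones at low SNR.

\begin{table}[ht]
\centering
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{All Gaussian fields}&\multicolumn{2}{c}{Stationary fields}\\
$s$&$f(s)$, from \cite{CWM}&Theorem \ref{th:main}&Bound $\Gu(s)$&Attained $\Gl(s)$\\
\hline
$0.1$&$0.00440$&$0.000500$&$0.000183$&$0.000183$\\
$1$&$0.193$&$0.0430$&$0.0118$&$0.0116$\\
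$10$&$1.49$&$0.253$&$0.118$&$0.117$\\
$100$&$3.63$&$0.455$&$0.261$&$0.259$
\end{tabular}
\caption{Bounds on the excess loss, in units of the noise variance. The values are
rounded, and no proof depends on them.}
\label{tab:values}
\end{table}

\section{Conclusion}\label{sec:conc}
We have reduced the excess loss bound of \cite{CWM} for Gaussian fields at every
SNR, and shown that the new bound is asymptotically exact at high SNR. For
stationary fields, the worst-case excess loss was found asymptotically at both
ends, and to within a factor of $1.22$ in between. The raster scan turned out to be
the worst scan for filtering, while for ideally band-limited fields a scan by
cosets is the best.

We have not determined $\Delta(s)$ or $\Dst(s)$ exactly at a fixed SNR. For
non-stationary fields, the low-SNR coefficient is only known to lie between
$\ln(3/2)/10$ and $1/20$. The optimal scan for a general spectrum, for instance that
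of a Gauss--Markov field, is also open. Finally, our arguments rely on
\eqref{eq:loss}, and so they do not cover the non-Gaussian inputs which are also
treated in \cite{CWM}.

\appendix
\section{Appendixes}

\subsection{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}
Put $y=1+\lambda$. Expanding the square and integrating,
\[
\int_0^\lambda h_\lambda^2\,dx
=58\,\frac{y-1}y-\frac{84\ln y}{y+1}-16\ln y+4\lambda .
\]
The lemma is therefore equivalent to
\begin{equation}\label{eq:log}
\ln y\ge\frac{29(y^2-1)}{y(50+8y)},\qquad y\ge1 .
\end{equation}
The function $\ln y-3(y^2-1)/(y^2+4y+1)$ vanishes at $1$ and has derivative
$(y-1)^4/[y(y^2+4y+1)^2]$, so it is non-negative for $y\ge1$. Also,
\[
3y(50+8y)-29(y^2+4y+1)=(y-1)(29-5y).
\]
These two facts give \eqref{eq:log} for $1\le y\le29/5$.

For $y\ge29/5$, it suffices to show that $\ln y-29y/(50+8y)\ge0$. The derivative of
this function is $1/y-1450/(50+8y)^2$, which is positive because
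$(50+8y)^2\ge1600y$. At $y=29/5$ we have $\ln(29/5)>7/4>841/482=29y/(50+8y)$.
\qed

\subsection{The Lower Bounds in Theorem \ref{th:main}}\label{app:examples}
We first show that $\Delta(s)\ge|\ell(\pi)-\ell(\pi')|$ for any finite Gaussian
vector whose variances are \emph{at most} $s$, and any two orders of it.

Fill $V_n$ with independent copies of the vector, and put zeros at the boundedly
many remaining sites. Call this field $X$, and its covariance $K$. Let
$X_i^+=X_i+b_iZ_0$, where $b_i^2=s-K_{ii}$ and $Z_0$ is a single independent
standard normal variable. Then $X^+$ has constant variance $s$. In any order
$u_i^+\ge u_i$, since conditioning also on $Z_0$ restores the original problem.
Furthermore,
\[
\sum_i(u_i^+-u_i)=\ln\big(1+b^\top(I+K)^{-1}b\big)\le\ln(1+n^2s).
\]
By \eqref{eq:loss}, the loss of each order changes by $o(1)$. Scanning all the
copies by $\pi$, or all by $\pi'$, and letting $n\to\infty$ proves the claim.

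Below, $Z,Z_1,Z_2,\dots$ are independent standard normal variables.

\medskip\noindent\textbf{High SNR.}
Let $m=\lceil T/\ln T\rceil$ and $v=T/m$. Set $X_k=a_kZ$ for $1\le k\le m$, where
$a_k^2=e^{kv}-e^{(k-1)v}\le s$. In the order $1,\dots,m$, every $u_k$ equals $v$,
and the loss is $1-e^{-v}$. In the reverse order $Y_m$ is seen first, and
$\Var(Z\mid Y_m)\le a_m^{-2}$. So the error at site $k$ is at most
$a_k^2/a_m^2=e^{-(m-k)v}$, and
\[
\Delta(s)\ge1-e^{-v}-\frac1{m(1-e^{-v})}.
\]
Since $v=\ln T+O(T^{-1}\ln^2T)$ and $1/m\le T^{-1}\ln T$, this gives the lower bound
in \eqref{eq:high}.

\medskip\noindent\textbf{Low SNR.}
Let $m=\lceil1/s\rceil$. For $1\le i\le5m$, set
$X_i=\sqrt{r_is}\,Z+\sqrt{q_is}\,Z_i$, where
\[
(r_i,q_i)=\begin{cases}
(\frac12,\frac12),&1\le i\le2m,\\
(1,0),&2m<i\le3m,\\
(\frac12,0),&3m<i\le5m.
\end{cases}
\]
Put $x_i=s\sum_{j<i}r_j$ and $x_i'=s\sum_{j>i}r_j=3-x_i+O(s)$. The variance of $Z$
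given $Y_A$ is $\big(1+\sum_{j\in A}r_js/(1+q_js)\big)^{-1}$. Hence, in the forward
order $\pi$ and the reverse order $\pi'$, uniformly in $i$,
\[
u_i=s\Big(q_i+\frac{r_i}{1+x_i}\Big)+O(s^2),\qquad
u_i'=s\Big(q_i+\frac{r_i}{1+x_i'}\Big)+O(s^2).
\]
Because $\sum_iu_i=\sum_iu_i'$ exactly, \eqref{eq:loss} gives
\[
\ell(\pi')-\ell(\pi)=\frac1{10m}\sum_i\big(u_i^2-(u_i')^2\big)+O(s^3).
\]
On expanding the squares, the terms in $q_i^2$ cancel. So do the terms in $r_i^2$,
as the sequence $r_i$ is symmetric under reversal. What remains is
\begin{align*}
\ell(\pi')-\ell(\pi)
&=\frac{s^2}{20m}\sum_{i=1}^{2m}\Big(\frac1{1+x_i}-\frac1{4-x_i}\Big)+O(s^3)\\
&=\frac{s^2}{10}\int_0^1\Big(\frac1{1+x}-\frac1{4-x}\Big)dx+O(s^3).
\end{align*}
The integral equals $\ln(3/2)$, which proves \eqref{eq:low}.
\qed

\subsection{Comparison of the Two Bounds in Theorem \ref{th:stat}}\label{app:ratio}
Fix $s$ and omit it from the notation. We show that $G(m)\ge\frac{24}{25}\Gu$ for
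some integer $m\ge2$, and that $G(m)\le\frac76g(m)$ for every such integer.
Together these give $\Gu\le\frac{175}{144}\Gl$.

\medskip\noindent\textbf{Rounding to an integer.}
For $M>1$, put
\[
\bar w=\frac1M\int_0^Mw=\frac{\ln(1+Ms)}M,\qquad
\delta=\bar w-w(M)>0,\qquad Q(M)=MG(M).
\]
Then $\bar w'=-\delta/M$, and differentiation gives
\[
Q'=e^{-\bar w}\chi(-\delta),\qquad
Q''=-w'(M)\big(e^{-w(M)}-e^{-\bar w}\big)-\frac{\delta^2e^{-\bar w}}M
\ge-\frac{2Q'}M .
\]
The inequality uses $w'<0$ and $\chi(-\delta)\ge\delta^2/2$. Thus $M^2Q'(M)$ is
non-decreasing.

The function $G$ is continuous, positive for $M>1$, and tends to zero at $1$ and at
infinity. It therefore has a maximizer $M_*>1$, at which $Q'(M_*)=G(M_*)=\Gu$.

We claim that $M_*>2$. If $1<M\le2$, then
$w(0)-\bar w=\int_1^M(\bar w-w)\le\delta$, so $-\delta<w(t)-\bar w\le\delta$ for
$t<M$. Since $\chi(x)<\chi(-\delta)$ on $(-\delta,\delta]$,
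\[
G(M)=\frac{e^{-\bar w}}M\int_0^M\chi(w(t)-\bar w)\,dt<Q'(M).
\]
So such an $M$ is not a maximizer.

Integrating the monotonicity of $M^2Q'$ from $M_*$, in either direction, gives
$Q(m)\ge Q(M_*)+M_*^2\,\Gu\,(1/M_*-1/m)$ for every $m>1$. Equivalently,
\[
G(m)\ge\Gu\,\big[1-(1-M_*/m)^2\big].
\]
Let $k=\lfloor M_*\rfloor\ge2$. One of $m=k$ and $m=k+1$ satisfies
$|1-M_*/m|\le1/(2k+1)\le1/5$. For this $m$ we have $G(m)\ge\frac{24}{25}\Gu$.

\medskip\noindent\textbf{Replacing the integral by a sum.}
Let $r_k=\frac{1+(k-1)s}{1+ks}=\exp\big(-\int_{k-1}^kw\big)$ and
$\epsilon_k=\sqrt{r_k}-\sqrt{r_{k-1}}>0$. Then
\[
m\,(G(m)-g(m))=\sum_{k=2}^m\Big(\int_{k-1}^ke^{-w}-r_k\Big).
\]
Fix $k\ge2$, and put $x=k-1+1/s$. On $[k-1,k]$, the mean of $w$ is $v=\ln(1+1/x)$,
and its second moment is
\[
\tau=\frac1{x(x+1)}=2\cosh v-2=r_k-r_{k-1}\le2\epsilon_k .
\]
The expansions
\[
\tau-v^2=\sum_{j\ge2}\frac{2v^{2j}}{(2j)!},\qquad
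\tau^2=\sum_{j\ge2}\frac{(2\cdot4^j-8)v^{2j}}{(2j)!}
\]
show that $\tau-v^2\le\tau^2/12$. By \eqref{eq:taylor}, it follows that
\begin{equation}\label{eq:defect}
m\,(G(m)-g(m))\le\frac16\sum_{k=2}^m\epsilon_k^2 .
\end{equation}

On the other hand, $g(m)$ is the difference between the arithmetic and geometric
means of $r_1,\dots,r_m$. The inequality of the means, applied to the numbers
$\sqrt{r_ir_l}$ with $i<l$, gives Kober's inequality \cite{Kober}, which is the first
step in
\begin{align*}
m\,g(m)&\ge\frac1{m-1}\sum_{i<l}(\sqrt{r_l}-\sqrt{r_i})^2\\
&\ge\sum_{k=2}^m\frac{(k-1)(m-k+1)}{m-1}\,\epsilon_k^2
\ \ge\ \sum_{k=2}^m\epsilon_k^2 .
\end{align*}
The second step uses $(\sqrt{r_l}-\sqrt{r_i})^2\ge\sum_{i<k\le l}\epsilon_k^2$.
Combining this with \eqref{eq:defect} gives $G(m)\le\frac76g(m)$.
\qed

\end{document}
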